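\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\I}{\mathbf I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Conditions for optimality of private information\\ in Bayesian routing games on acyclic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a planner who observes the random state of a transportation network can induce the system optimum by private path recommendations. Known moment characterizations require affine delays and networks in which link flows determine path flows. We consider all acyclic networks with one origin and one destination, and general delays with a unique optimal flow. We prove that optimality requires the feasibility of a linear system of polynomial size in the joint moments of the optimal link flows and delays. Feasibility is also sufficient under an explicit support condition, which holds for small non-degenerate fluctuations around a flow that uses every link. Some such condition is needed: whenever link flows do not determine path flows, the full-support assumption of earlier work is too weak for mean and covariance to decide optimality. We then consider affine delays with known slopes and independent free-flow delays whose expected sum is the same on all paths. Here full support guarantees optimality, for all slopes and all such priors, exactly on the networks with no $K_4$ minor.
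\end{abstract}

\begin{keywords}
Information design, Bayesian routing games, network topology.
\end{keywords}

\section{Introduction}\label{sec:intro}

In a routing game, a continuum of users choose paths in a congested network, each seeking the smallest travel time \cite{wardrop}. The resulting equilibrium usually costs more than the system optimum. If travel times depend on a random state that only a planner observes, the planner may try to close this gap with information alone, by privately recommending a path to each user. The recommendations must be \emph{obedient}: given what a recommendation reveals about the state, following it must be a best response. We study when obedient recommendations can produce the system optimum.

The advantage of private over public signals in routing was shown in \cite{das,tavafoghi}, and the computation of private policies is studied in \cite{zhu}. Optimal public signals are hard to approximate \cite{bhaskar}. Among public signals, full disclosure is optimal on series-parallel networks with affine delays and uncertain free-flow delays \cite{griesbach}. Our starting point is the main theorem of Cianfanelli, Ambrogio and Como \cite{cac23}. For two parallel links with affine delays, under a support condition that keeps the optimal flow from saturating, it characterizes optimality by two moment inequalities. The same authors treated any number of parallel links in \cite{acc24}. The most general result we know is in \cite{acc25}, which allows several origin-destination pairs and gives necessary and sufficient conditions, as well as simpler sufficient ones. It assumes affine delays with known slopes, an optimal flow with full support, and an \emph{injective link-path incidence matrix}.

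Injectivity already fails for two pairs of parallel links placed in series. When it holds, only one policy induces the optimal flow, and it suffices to test that policy. When it fails, the planner must choose a path decomposition in every state. These choices are coupled by the obedience constraints, whose number can be exponential in the size of the network.

Our contribution concerns acyclic networks with, as in \cite{cac23}, one origin and one destination.
\begin{itemize}
\item Theorem \ref{thm:main} gives a moment condition for every topology and for general delays with a unique optimal flow. It is a linear system of polynomial size. It is always necessary for optimality, and it is sufficient if the incidence matrix is injective or an explicit support condition holds. Proposition \ref{prp:multi} extends it to several origin-destination pairs, with a non-explicit constant in the support condition.
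\item Our support condition is stronger than full support in the affine case. Theorem \ref{thm:sharp} shows that a strengthening is unavoidable on every non-injective network.
\item Theorem \ref{thm:indep} treats affine delays with known slopes and independent free-flow delays having the same expected sum on all paths. It shows that the support condition of \cite{cac23} always suffices for optimality if and only if the network has no $K_4$ minor. Theorem \ref{thm:nosupp} needs no support condition and allows delays $a_ef_e^p+b_e$, on a smaller class of networks.
\end{itemize}

We borrow several ideas. Replacing path constraints by a system indexed by pairs of links is in the spirit of linear correlated equilibria \cite{farina,daskalakis}. The weight $\omega$ in the proof of Theorem \ref{thm:main} is the minimum-variance discount factor of \cite{hansen}. The use of cycle decompositions to compare optimal flows goes back at least to \cite{granot}. Acyclic graphs in which every undirected cycle has a single source are studied in \cite{buhler}, and networks in which every path has a private link in \cite{milchtaich}.

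Section \ref{sec:model} sets up the model and the problem, Section \ref{sec:results} contains the results, and Section \ref{sec:conclusion} lists open questions. The longer graph-theoretic arguments are in the Appendix.

\subsection{Notation}
A prime denotes transposition. We write $\1$ for the all-ones vector, $\1_S$ for the indicator vector of a set $S$, $\I$ for the identity, $\delta^{(i)}$ for the $i$-th coordinate vector, and $\Delta_{\mc P}$ for the probability simplex on $\mc P$. Inequalities between vectors or matrices hold entrywise.

\section{Model and problem formulation}\label{sec:model}

\subsection{Model}
The network is an acyclic directed multigraph $\mc G=(\mc N,\mc E)$ with origin $o$ and destination $d$. Link $e$ has tail $\sigma(e)$ and head $\xi(e)$. The set $\mc P$ of $o$-$d$ paths has at least two elements, and every link lies on one of them. Let $A$ be the link-path incidence matrix, with columns $A_i$, and let $B$ be the node-link incidence matrix, with columns $\delta^{(\sigma(e))}-\delta^{(\xi(e))}$. With $\nu=\delta^{(o)}-\delta^{(d)}$ we have $BA=\nu\1'$, and the set of unit flows is
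$$\mc F=\{f\in\R_+^{\mc E}: Bf=\nu\}.$$
By flow decomposition, every $f\ge0$ with $Bf$ a multiple of $\nu$ equals $Az$ for some $z\ge0$ with at most $|\mc E|$ non-zero entries.

The elements of $\ker B$ are called \emph{circulations}. Let $k=|\mc E|-|\mc N|+1$, and let the columns of $Z\in\R^{\mc E\times k}$ be a basis of $\ker B$. Choosing one incoming link at every node other than $o$ gives a spanning tree $T$. For $e\notin T$, fix a path from $\xi(e)$ to $d$. Let $p_e\in\mc P$ reach it through the tree path to $\sigma(e)$ followed by $e$, and let $q_e\in\mc P$ reach it through the tree path to $\xi(e)$. The circulation $A_{p_e}-A_{q_e}$ equals $1$ on $e$ and $0$ on the other links outside $T$. Therefore
\begin{equation}\label{eq:tree}
c=\sum_{e\notin T}c_e\,(A_{p_e}-A_{q_e})\qquad\forall c\in\ker B.
\end{equation}

Given link lengths $h\in\R^{\mc E}$, the set of shortest paths depends only on $Z'h$, since $A_i-A_j\in\ker B$. If $\psi_n$ is the distance from $o$ to $n$, the \emph{reduced lengths} are $\tilde h_e=h_e+\psi_{\sigma(e)}-\psi_{\xi(e)}$. They satisfy
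\begin{equation}\label{eq:reduced}
\tilde h\ge0,\quad Z'\tilde h=Z'h,\quad \tilde h'A_i=h'A_i-\min_jh'A_j .
\end{equation}

The state $\theta$ is drawn from a commonly known prior. The delay $\tau_e(f_e,\theta)\ge0$ is measurable in $\theta$, continuous and non-decreasing in $f_e$, and $\E[\tau_e(1,\theta)]<\infty$. A state-dependent flow $f(\theta)\in\mc F$ has cost
$$C(f)=\E[f(\theta)'\tau(f(\theta),\theta)].$$
We assume that $f'\tau(f,\theta)$ has a unique minimizer $f^*(\theta)$ over $\mc F$, the \emph{system optimum}, and that $C(f^*)>0$. Both hold if every $f_e\tau_e(f_e,\theta)$ is strictly convex in $f_e$. We write $\tau^*(\theta)=\tau(f^*(\theta),\theta)$.

\subsection{Problem formulation}
A \emph{policy} is a measurable map $\theta\mapsto\pi(\theta)\in\Delta_{\mc P}$, where $\pi_i(\theta)$ is the fraction of users who are told to take path $i$. Users know the policy and see only their own recommendation. The policy is \emph{obedient} if
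\begin{equation}\label{eq:obedience}
\E\big[\pi_i\,(A_i-A_j)'\tau(A\pi,\theta)\big]\le0\qquad\forall i,j\in\mc P.
\end{equation}
In that case $A\pi$ is a Bayesian user equilibrium. By the revelation principle, signals other than obedient recommendations induce no further equilibrium flows \cite{bergemann}, \cite[Theorem 1]{acc25}.

\begin{problem}\label{prob}
Decide whether the price of anarchy
$$PoA=\inf\{C(A\pi):\pi\text{ obedient}\}/C(f^*)$$
equals $1$.
\end{problem}

\begin{lemma}\label{lem:attain}
$PoA=1$ if and only if some obedient policy satisfies $A\pi=f^*$ almost surely.
\end{lemma}
\begin{proof}
Sufficiency is clear. Conversely, let $\pi^n$ be obedient with $C(A\pi^n)\to C(f^*)$. The excess cost is non-negative in each state, so it tends to $0$ almost surely along a subsequence. Compactness of $\mc F$ and uniqueness of $f^*$ give $A\pi^n\to f^*$ almost surely. By dominated convergence, $\tau(A\pi^n,\theta)\to\tau^*$ in $L^1$. A further subsequence converges weakly in $L^2$ to a policy $\pi$, and $A\pi=f^*$. Policies are uniformly bounded, so this convergence also holds against integrable functions, and \eqref{eq:obedience} passes to the limit.
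\end{proof}

\section{Information design on acyclic networks}\label{sec:results}
Section \ref{sec:general} gives the moment condition in general. Section \ref{sec:affine} specializes it to affine delays and shows why a support condition is needed. Section \ref{sec:indep} weakens that condition for independent links.

\subsection{Arbitrary delay functions and arbitrary prior}\label{sec:general}

\begin{definition}[Obedience cone]
The convex cone $\mc O$ consists of the matrices $Y\in\R^{\mc E\times\mc E}$ for which there exist $X\in\R^{\mc E\times\mc E}$ and $v\in\R^{\mc E}$ with
\begin{equation}\label{eq:LP}
\begin{gathered}
X\ge0,\qquad X_{ee}=0\quad\forall e\in\mc E,\\
BX=\nu v',\qquad XZ=YZ.
\end{gathered}
\end{equation}
\end{definition}

The system \eqref{eq:LP} has $O(|\mc E|^2)$ variables and constraints and does not mention paths. The following lemma relates it to them.

\begin{lemma}\label{lem:cone}
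The following are equivalent:
\begin{enumerate}
\item[(a)] $Y\in\mc O$;
\item[(b)] $YZ=AHZ$ for some $H\in\R_+^{\mc P\times\mc E}$ with $H_{ie}=0$ whenever $e\in i$;
\item[(c)] $YZ=AHZ$ for some $H\in\R^{\mc P\times\mc E}$ such that every path $i$ is shortest for the lengths in row $i$ of $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume (a). Column $e$ of $X$ is a non-negative $o$-$d$ flow that vanishes on $e$, so it decomposes into paths avoiding $e$. Taking this decomposition as column $e$ of $H$ gives (b). In (b), row $i$ is non-negative and gives path $i$ length zero, so (c) holds. Assume (c), and replace each row of $H$ by its reduced lengths to obtain $\tilde H$. By \eqref{eq:reduced}, $\tilde H\ge0$, $\tilde HZ=HZ$, and $\tilde H_{ie}=0$ for $e\in i$. Then $X=A\tilde H$ and $v=\tilde H'\1$ satisfy \eqref{eq:LP}.
\end{proof}

Let $\bar f=\E[f^*]$, $\bar\tau=\E[\tau^*]$, and
$$\Gamma=\E[f^*(\tau^*)'],\qquad \Lambda=\Gamma-\bar f\bar\tau',\qquad V=-\tr\Lambda .$$
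The vector $x=Z'\tau^*$ encodes the differences between path delays at the optimum. If its covariance matrix $\Sigma_x$ exists and is non-singular, we define the random circulations
\begin{equation}\label{eq:ur}
u=Z\Sigma_x^{-1}(x-\E[x]),\qquad r=f^*-\bar f-\Lambda u .
\end{equation}
Thus $r$ is the residual of the linear regression of $f^*$ on $x$. We say that the \emph{support condition} holds if $\Sigma_x$ is non-singular, $\phi=\min_e\bar f_e$ is positive, and there are constants $\eta,\rho\ge0$ such that, almost surely and for all $e$,
\begin{equation}\label{eq:support}
|u_e|\le\eta\bar f_e,\qquad |r_e|\le\rho,\qquad \eta V+k\rho\le\phi/2 .
\end{equation}

\begin{theorem}\label{thm:main}
Consider Problem \ref{prob}.
\begin{enumerate}
\item[(i)] If $PoA=1$, then $\Gamma\in\mc O$.
\item[(ii)] If $A$ is injective or the support condition holds, then $PoA=1$ if and only if $\Gamma\in\mc O$.
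\end{enumerate}
\end{theorem}
\begin{proof}
For (i), take $\pi$ from Lemma \ref{lem:attain} and let $H=\E[\pi(\tau^*)']$. Then $AH=\Gamma$, and \eqref{eq:obedience} says that $H$ satisfies Lemma \ref{lem:cone}(c).

For (ii), let $\Gamma\in\mc O$ and take $H$ from Lemma \ref{lem:cone}(b). It suffices to find a policy with
\begin{equation}\label{eq:goal}
A\pi=f^*,\qquad \E[\pi(\tau^*)']Z=HZ,
\end{equation}
because the left-hand side of \eqref{eq:obedience} is then $-(HA)_{ij}\le0$. If $A$ is injective, the policy with $A\pi=f^*$ satisfies $A\,\E[\pi(\tau^*)']Z=\Gamma Z=AHZ$, which gives \eqref{eq:goal}. Assume now the support condition.

\emph{Step 1: the size of $H$.} Let $v=H'\1\ge0$. We have $B(\Gamma-AH)=\nu(\bar\tau-v)'$, and multiplying by $Z$ gives $(\bar\tau-v)'Z=0$. Hence the matrix
$$W=\Gamma-AH-\bar f(\bar\tau-v)'$$
satisfies $BW=0$ and $WZ=0$. Its columns are circulations and it annihilates circulations, so $W^2=0$ and $\tr W=0$. Since $AH$ has zero diagonal, this reads $v'\bar f=V$. In particular $V\ge0$, and
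\begin{equation}\label{eq:omega}
|\bar\tau'u|=|v'u|\le\eta V\le1/2 .
\end{equation}

\emph{Step 2: the policy.} Let $\omega=1-\bar\tau'u$. For a constant $z\ge0$ with $Az=\bar f$, to be chosen in Step 3, set
\begin{equation}\label{eq:policy}
\pi=\omega z+Hu+\sum_{e\notin T}r_e\big(\delta^{(p_e)}-\delta^{(q_e)}\big).
\end{equation}
As $u$ and $r$ are circulations, $AHu=\Gamma u$, and \eqref{eq:tree} gives
$$A\pi=\omega\bar f+\Gamma u+r=\bar f+\Lambda u+r=f^*.$$
Applying $B$ shows that $\1'\pi=1$. From \eqref{eq:ur} we get $\E[ux']=Z$, and hence
$$\E[\omega x']=\bar\tau'Z-\bar\tau'Z=0,\quad \E[rx']=\Lambda Z-\Lambda Z=0 .$$
Thus $\E[\pi x']=HZ$, and \eqref{eq:goal} holds.

\emph{Step 3: non-negativity.} By \eqref{eq:support}, $\pi\ge\omega z-w$, where
$$w=\eta H\bar f+\rho\sum_{e\notin T}\big(\delta^{(p_e)}+\delta^{(q_e)}\big)\ge0 .$$
By Step 1, \eqref{eq:support} and $\phi\le1$,
$$\1'w=\eta V+2k\rho\le\phi-\eta V\le(1-\eta V)\phi .$$
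Every entry of $Aw$ is at most $\1'w$. So $\bar f-Aw/(1-\eta V)$ is a non-negative $o$-$d$ flow, and equals $A\tilde z$ for some $\tilde z\ge0$. Take $z=\tilde z+w/(1-\eta V)$. By \eqref{eq:omega}, $\omega z\ge w$, so $\pi\ge0$.
\end{proof}

\begin{remark}
On two parallel links, $\Gamma\in\mc O$ means
$$\E[f_1^*(\tau_1^*-\tau_2^*)]\le0\le\E[f_2^*(\tau_1^*-\tau_2^*)].$$
If $\tau_e=a_ef_e+b_e$ and $f^*$ does not saturate, then $\tau_1^*-\tau_2^*=(b_1-b_2)/2$, and these are the inequalities of \cite[Theorem 1]{cac23}. The argument for injective $A$ is that of \cite{cac23,acc25}. The new parts are the compact system \eqref{eq:LP} and the non-injective case. The policy \eqref{eq:policy} is affine in $(f^*,\tau^*)$ and uses $O(|\mc E|^2)$ paths in total.
\end{remark}

\begin{remark}
The support condition holds for small non-degenerate uncertainty on every network. Suppose that $f^*-\bar f$ and $\tau^*-\bar\tau$ are uniformly $O(\varepsilon)$, that $\Sigma_x^{-1}=O(\varepsilon^{-2})$, and that $\phi$ stays away from zero. Then $V=O(\varepsilon^2)$, and one can take $\eta=O(1/\varepsilon)$ and $\rho=O(\varepsilon)$. Hence \eqref{eq:support} holds for small $\varepsilon$. Neither affine delays nor independence is required.
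\end{remark}

We close this section with the case of several origin-destination pairs $w$, with masses $m_w>0$ summing to one. Let $\mc G_w$ be the subnetwork formed by the paths of pair $w$, and let $\nu_w$ and $\mc O_w$ be its demand vector and obedience cone. Let $J$ be the pair-path incidence matrix. A policy now satisfies $\pi\ge0$ and $J\pi=m$, and \eqref{eq:obedience} is imposed on paths of the same pair. The columns of $Z$ are a basis of $A(\ker J)$, and $\Gamma,\Lambda,\Sigma_x,u,r$ are defined as before.

\begin{proposition}\label{prp:multi}
With several pairs, $PoA=1$ implies that $\Gamma=\sum_w\Gamma_w$, where the rows of $\Gamma_w$ outside $\mc G_w$ vanish, $B\Gamma_w=m_w\nu_w\bar\tau'$, and the restriction of $\Gamma_w$ to $\mc G_w$ lies in $\mc O_w$. The converse holds if $A$ is injective. It also holds if $\Sigma_x$ is non-singular, $\bar f=Az$ with $Jz=m$ and $z\ge\gamma\1>0$, and
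$$\|\Lambda\|\,\|u\|+\|r\|\le c_0\gamma^2\quad\text{almost surely},$$
where $c_0>0$ depends only on the network and the pairs.
\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

From now on there is a single pair.

\subsection{Deterministic linear coefficients and arbitrary prior}\label{sec:affine}
Let $\tau_e=a_ef_e+b_e$, with known slopes $a_e>0$ and random free-flow delays $b\ge0$ with mean $\mu$ and covariance matrix $\Sigma$. Set $D=\diag(a)$ and $M=Z(Z'DZ)^{-1}Z'$, so that $Z'DM=Z'$. Let $f^0$ be the unique vector with $Bf^0=\nu$ and $Z'Df^0=0$. Without sign constraints, the cost $f'Df+b'f$ is minimized at $f^0-Mb/2$. So if
\begin{equation}\label{eq:full}
f^0-Mb/2\ge0\quad\text{almost surely},
\end{equation}
then
\begin{equation}\label{eq:affine}
f^*=f^0-Mb/2,\qquad Z'\tau^*=Z'b/2 .
\end{equation}
On two links, \eqref{eq:full} is the assumption of \cite[Theorem 2]{cac23}. In general it holds whenever $f^*>0$ almost surely, that is, under the full-support assumption of \cite{acc25}.

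\begin{corollary}\label{cor:affine}
Assume \eqref{eq:full}, so that $\bar f=f^0-M\mu/2$.
\begin{enumerate}
\item[(i)] $\Gamma\in\mc O$ if and only if $2\bar f\mu'-M\Sigma\in\mc O$.
\item[(ii)] Let $Z'\Sigma Z=\kappa Z'DZ$ with $\kappa>0$. Let $\phi>0$ and $|f_e^*-\bar f_e|\le\phi\bar f_e/(2k)$ almost surely for all $e$. Then $PoA=1$ if and only if $2\bar f\mu'-\kappa\I\in\mc O$. This is the case whenever
\begin{equation}\label{eq:variance}
\kappa\ge2\big(\mu'\bar f-\min_{i\in\mc P}\mu'A_i\big).
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:affine}, $4\Gamma Z=(2\bar f\mu'-M\Sigma)Z$, which gives (i). In (ii) we have $M\Sigma Z=\kappa Z$, $r=0$, $u=-4(f^*-\bar f)/\kappa$ and $V=\kappa k/4$. So \eqref{eq:support} holds with $\eta=2\phi/(\kappa k)$ and $\rho=0$, and the equivalence follows from Theorem \ref{thm:main}.

By \eqref{eq:tree}, $-\I$ agrees on circulations with
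$$\sum_{e\notin T}A_{q_e}(\delta^{(e)})'+\sum_{e\notin T}A_{p_e}(-\delta^{(e)})'.$$
Every term lies in $\mc O$ by Lemma \ref{lem:cone}(c), since $e\notin q_e$ and $e\in p_e$. Hence $-\I\in\mc O$, and dropping one term gives $A_{p_e}(\delta^{(e)})'-\I\in\mc O$. If the reduced length $\tilde\mu_e$ is positive, then $\xi(e)$ has another incoming link, so any path through $e$ can serve as $p_e$ for a suitable $T$. For such $e$ we conclude that $A_i(\delta^{(e)})'-A_{ei}\I\in\mc O$ for all paths $i$, the case $e\notin i$ being again Lemma \ref{lem:cone}(c). Writing $\bar f=Az$ with $z\ge0$, we have
\begin{align*}
2\bar f\tilde\mu'-\kappa\I={}&\sum_{i,e}2z_i\tilde\mu_e\big(A_i(\delta^{(e)})'-A_{ei}\I\big)\\
&+(\kappa-2\tilde\mu'\bar f)(-\I).
\end{align*}
By \eqref{eq:reduced}, $\tilde\mu'Z=\mu'Z$, and \eqref{eq:variance} says that $\kappa\ge2\tilde\mu'\bar f$. The claim follows.
\end{proof}

\begin{remark}
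The assumption on $\Sigma$ in (ii) holds if the $b_e$ are uncorrelated with variances $\kappa a_e$. On two links it only requires $b_1-b_2$ to be non-constant, and \eqref{eq:variance} is then the variance threshold found in \cite{cac23}.
\end{remark}

If $A$ is injective and \eqref{eq:full} holds, Corollary \ref{cor:affine}(i) shows that $a$, $\mu$ and $\Sigma$ decide Problem \ref{prob}. This is true on no other network. In particular, the support condition in Theorem \ref{thm:main} cannot be replaced by full support and non-singularity of $\Sigma_x$.

\begin{theorem}\label{thm:sharp}
Suppose that $A$ is not injective. Then there are slopes $a>0$ and two finitely supported priors on $b$ with the same $\mu$ and $\Sigma$, with $Z'\Sigma Z$ non-singular and $f^*>0$ in every state, such that $PoA=1$ for one prior and $PoA>1$ for the other.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

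\subsection{Independent free-flow delays}\label{sec:indep}
We now let the $b_e$ be independent. We call the prior \emph{balanced} if all paths have the same expected free-flow delay. By \eqref{eq:tree}, this means $Z'\mu=0$.

In this section, minors and cycles refer to the undirected multigraph underlying $\mc G$, with no link added between $o$ and $d$. Cycles are simple. The networks with no $K_4$ minor include all series-parallel networks, and also the Wheatstone network and ladders. A \emph{source} of a cycle is a node that is the tail of both its links in the cycle.

\begin{lemma}\label{lem:K4}
The following are equivalent:
\begin{enumerate}
\item[(a)] $\mc G$ has a $K_4$ minor;
\item[(b)] some cycle has at least two sources;
\item[(c)] $\mc N$ has a partition into connected sets $\mc N_1,\dots,\mc N_4$ such that, for $h\ne l$, there is a link from $\mc N_h$ to $\mc N_l$ if and only if $h<l$.
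\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Every circulation $c$ is a positive combination of signed incidence vectors of cycles whose non-zero entries have the same sign as those of $c$ \cite{rockafellar}. A cycle with one source consists of two directed paths. So, if $\mc G$ has no $K_4$ minor, every circulation can be written as
\begin{equation}\label{eq:conformal}
c=\sum_q w_q\chi_q,\qquad w_q>0,\quad\chi_q=\1_{S_q^+}-\1_{S_q^-},
\end{equation}
where $S_q^+$ and $S_q^-$ are directed paths with the same first and last node, $c>0$ on $S_q^+$, and $c<0$ on $S_q^-$.

We call a policy \emph{monotone} if $\pi_i$ is non-increasing in $b_e$ for $e\in i$ and non-decreasing in $b_e$ for $e\notin i$. A random variable has non-negative covariance with any bounded non-decreasing function of itself. We apply this to each $b_e$, conditionally on the remaining variables. By independence, every monotone policy satisfies
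\begin{equation}\label{eq:monotone}
\E\big[\pi_i\,(A_i-A_j)'(b-\mu)\big]\le0\qquad\forall i,j\in\mc P .
\end{equation}

\begin{theorem}\label{thm:indep}
Consider affine delays with known slopes $a>0$ and bounded independent free-flow delays.
\begin{enumerate}
\item[(i)] Suppose that $\mc G$ has no $K_4$ minor and that $f^0-M(b+\mu)/2\ge0$ almost surely. Then some obedient policy satisfies
$$C(A\pi)\le C(f^*)+\mu'M\mu/4 .$$
In particular, $PoA=1$ for every balanced prior that satisfies \eqref{eq:full}.
\item[(ii)] If $\mc G$ has a $K_4$ minor, there are slopes and a balanced prior with $f^*>0$ in every state and $PoA>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) is proved in the Appendix. For (i), let $\hat f(b)=f^0-M(b+\mu)/2$. The delays at $\hat f$ satisfy $Z'(D\hat f+b)=Z'(b-\mu)/2$. By \eqref{eq:monotone}, any monotone policy with $A\pi=\hat f$ is obedient. We construct one.

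Let $[b_e^-,b_e^+]$ be the convex hull of the support of $b_e$. By independence, the support of $b$ contains all corners of the product of these intervals, so $\hat f\ge0$ on this whole box. Write $b_e=b_e^+-y_e(b_e^+-b_e^-)$ with $y_e\in[0,1]$, taking $y_e=0$ if $b_e$ is constant. Then
$$\hat f(b)=\hat f(b^+)+\sum_ey_ec^e,\qquad c^e=\frac{b_e^+-b_e^-}{2}M\delta^{(e)}.$$
Decompose each $c^e$ as in \eqref{eq:conformal}, and write $e(q)=e$ for its terms. The signs in \eqref{eq:conformal} give $\chi_q'Dc^e>0$, while $\chi_q'DM\delta^{(e)}=(\chi_q)_e$. Hence $e(q)\in S_q^+$. Summing over the terms of all these decompositions,
\begin{equation}\label{eq:switch}
\hat f(b)=f^{\min}+\sum_qw_q\big(y_{e(q)}\1_{S_q^+}+(1-y_{e(q)})\1_{S_q^-}\big),
\end{equation}
where $f^{\min}=\hat f(b^+)-\sum_qw_q\1_{S_q^-}$. There is no cancellation in \eqref{eq:conformal}, so
$$f^{\min}_l=\hat f_l(b^+)+\sum_e\min\{c_l^e,0\}\qquad\forall l\in\mc E.$$
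This is the minimum of $\hat f_l$ over the box. Thus $f^{\min}\ge0$.

For every $q$, add a virtual link from the first to the last node of $S_q^+$. The enlarged network is acyclic. By \eqref{eq:switch}, placing $f^{\min}$ on the original links and $w_q$ on virtual link $q$ gives a unit $o$-$d$ flow that does not depend on $b$. Fix a path decomposition of this flow and draw a path from it. Replace each virtual link $q$ on the path, independently, by $S_q^+$ with probability $y_{e(q)}$ and by $S_q^-$ otherwise. By acyclicity the result is a path $i\in\mc P$. Let $\pi(b)$ be its law. By \eqref{eq:switch}, $A\pi=\hat f$.

If $S_q^+$ is chosen, then $e(q)\in i$. If $S_q^-$ is chosen, then $e(q)\notin i$: this link is not on $S_q^-$, and by acyclicity it cannot occur before or after $S_q^-$. So $\pi_i$ is a non-negative combination of products of factors $y_e$ with $e\in i$ and $1-y_e$ with $e\notin i$. Hence $\pi$ is monotone.

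Finally, $c=f^*-\hat f$ is a circulation and $Z'(2D\hat f+b)=-Z'\mu$. In every state, the cost of $\hat f$ therefore exceeds that of $f^*$ by $\mu'c-c'Dc$. The maximum of this expression over circulations is $\mu'M\mu/4$. For a balanced prior, $M\mu=0$.
\end{proof}

\begin{remark}
If \eqref{eq:full} holds and $f^0-Mb\ge0$, then $f^0-Mb$ is the full-information equilibrium, and its excess cost is $\mu'M\mu/4+\tr(M\Sigma)/4$. The policy of Theorem \ref{thm:indep}(i) removes the whole term due to the variance.
\end{remark}

On a smaller class of networks, no assumption on the support is needed and the delays may be non-linear. The class contains parallel links, the Wheatstone network, and their series compositions. For positive slopes, \cite[Theorem 3]{cac23} is the case of two links, $p=1$, and a uniform prior.

\begin{theorem}\label{thm:nosupp}
Let $\mc G$ be a series composition of networks, each with an injective link-path incidence matrix and no $K_4$ minor. Let $\tau_e=a_ef_e^p+b_e$ with a fixed $p>0$, where the vector $a>0$ may be random but is independent of $b$. If the $b_e$ are independent and the prior is balanced, then $PoA=1$.
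\end{theorem}
\begin{proof}
Fix $a$, and let $g_e(f,b)=(p+1)a_ef_e^p+b_e$ be the marginal cost of link $e$. Suppose first that there is one component. Let $\hat b=b+t\delta^{(e)}$ with $t>0$, and let $f$ and $\hat f$ be the optimal flows for $b$ and $\hat b$. Decompose $f-\hat f$ as in \eqref{eq:conformal}. For small $\varepsilon>0$, both $f-\varepsilon\chi_q$ and $\hat f+\varepsilon\chi_q$ lie in $\mc F$. Optimality gives
\begin{align*}
0&\le\big(g(\hat f,\hat b)-g(f,b)\big)'\chi_q\\
&=t(\chi_q)_e-(p+1)\sum_la_l(f_l^p-\hat f_l^p)(\chi_q)_l .
\end{align*}
The last sum is positive, so $e\in S_q^+$. Extending $S_q^+$ and $S_q^-$ by a common initial and final segment, we get $\chi_q=A_i-A_j$ with $e\in i$ and $e\notin j$. By injectivity, the path flows of $f$ and $\hat f$ differ by the corresponding combination of the vectors $\delta^{(i)}-\delta^{(j)}$. So the unique policy with $A\pi=f^*$ is monotone.

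With several components, $f^*$ is optimal on each separately. The product of their policies is monotone and induces $f^*$.

If $\pi_i>0$ in some state, optimality gives $(A_i-A_j)'g(f^*,b)\le0$ for all $j$. Since $(p+1)\tau^*=g(f^*,b)+pb$ and the prior is balanced,
$$\pi_i(A_i-A_j)'\tau^*\le\frac{p}{p+1}\,\pi_i(A_i-A_j)'(b-\mu).$$
Taking expectations and using \eqref{eq:monotone} proves obedience.
\end{proof}

The next example shows that \eqref{eq:full} cannot be dropped from Theorem \ref{thm:indep}(i), nor injectivity from Theorem \ref{thm:nosupp}.

\begin{example}
Take links $1,2$ from $o$ to a node $n$, links $3,4,5$ from $n$ to $d$, and link $6$ from $o$ to $d$. With independent uniform signs $\zeta_2,\zeta_3,\zeta_5,\zeta_6$, let
\begin{align*}
\tau_1&=\tfrac32f_1+1, & \tau_2&=3f_2+1+\zeta_2,\\
\tau_3&=\varepsilon^2f_3+1+\varepsilon\zeta_3, & \tau_4&=\tfrac32\varepsilon f_4+1,\\
\tau_5&=\tfrac32\varepsilon f_5+1+\varepsilon\zeta_5, & \tau_6&=\varepsilon f_6+2+\zeta_6 .
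\end{align*}
The network is series-parallel and the prior is balanced. As $\varepsilon\to0$, the optimal flow has the following limit. If $\zeta_6=-1$, only link $6$ is used. If $\zeta_6=1$, then $f_1=1/3$ and $f_2=(1-\zeta_2)/6$. All this flow continues on link $3$ if $\zeta_3=-1$. If $\zeta_3=1$, then $(f_3,f_4,f_5)$ is
$$\begin{array}{c|cc}
 &\zeta_5=1&\zeta_5=-1\\\hline
\zeta_2=1&(0,1/3,0)&(0,0,1/3)\\
\zeta_2=-1&(1/3,1/3,0)&(0,1/6,1/2).
\end{array}$$

Suppose that $PoA=1$ along a sequence $\varepsilon\to0$, and let $\pi$ be a limit point of the policies of Lemma \ref{lem:attain}. When $\zeta_6=1$ we have $\tau_2^*-\tau_1^*\to\zeta_2/2$, so obedience gives $\E[\pi_{1j}\zeta_2]\ge0$ for $j=3,4,5$. These three numbers sum to $\E[f_1\zeta_2]=0$, so they all vanish. For $j=3$, this forces $\pi_{13}=0$ in the lower left state, hence $\pi_{14}=1/3$ and $\pi_{24}=0$ there. For $j=4$, it then forces $\pi_{14}=0$ in the lower right state. So $\pi_{24}=1/6$ in that state and $\pi_{24}=0$ in all others. In that state $(\tau_4^*-\tau_5^*)/\varepsilon\to1/2$, which contradicts obedience. Hence $PoA>1$ for all small $\varepsilon$.
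\end{example}

\section{Conclusion}\label{sec:conclusion}
We extended the moment characterization of optimality to acyclic networks of any topology and to non-linear delays. The condition is a linear system of polynomial size. It is always necessary, and it is sufficient under injectivity or under a support condition that cannot be weakened to full support on any non-injective network. For known slopes and independent balanced free-flow delays, full support always suffices precisely when there is no $K_4$ minor.

We do not claim that \eqref{eq:support} is the weakest possible support condition, and it would be useful to know how it must scale with the size of the network. It also remains open which networks satisfy the conclusion of Theorem \ref{thm:nosupp}, and what the exact price of anarchy is when $\Gamma\notin\mc O$.

\appendix

\subsection*{Proof of Proposition \ref{prp:multi}}
Lemma \ref{lem:attain} holds with the same proof. We claim that the stated decomposition of $\Gamma$ exists if and only if there is a matrix $H$ with
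\begin{equation}\label{eq:multi}
AH=\Gamma,\qquad JH=m\bar\tau',
\end{equation}
such that each path $i$ is shortest, among the paths of its pair, for row $i$ of $H$.

Let $A^w$ and $H^w$ be the blocks of pair $w$. Given $H$, take $\Gamma_w=A^wH^w$ and use Lemma \ref{lem:cone}. Conversely, given $\Gamma_w$, take the matrix $\tilde H^w$ of Lemma \ref{lem:cone}(b) on $\mc G_w$, extended by zero columns. The columns of $\Gamma_w-A^w\tilde H^w$ lie in the range of $A^w$ by \eqref{eq:tree}, and its rows are orthogonal to the circulations of $\mc G_w$. With $\dagger$ denoting the pseudoinverse, set
$$H^w=\tilde H^w+(A^w)^\dagger(\Gamma_w-A^w\tilde H^w).$$
Its rows have the same shortest paths as those of $\tilde H^w$, and $A^wH^w=\Gamma_w$. Applying $B$ gives $\1'H^w=m_w\bar\tau'$. This proves the claim. Necessity and the injective case now follow as in Theorem \ref{thm:main}.

In the remaining case, all implied constants depend only on the network and the pairs. Let $\ell_w$ be the least value of $\bar\tau'A_j$ over the paths of pair $w$. Summing the shortest-path inequalities over the rows of $H$ gives $\sum_wm_w\ell_w\ge\tr(HA)=\tr\Gamma$. Hence
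$$\sum_w\ \sum_{j\text{ of pair }w}z_j(\bar\tau'A_j-\ell_w)\le-\tr\Lambda .$$
All terms are non-negative, so $\|Z'\bar\tau\|=O(\|\Lambda\|/\gamma)$. The same bound holds for $\Gamma Z=\Lambda Z+\bar f\bar\tau'Z$.

The shortest-path conditions say that $HZ$ lies in a fixed polyhedral cone. So the system $AY=\Gamma Z$, $JY=m\bar\tau'Z$ has a solution $Y$ in this cone. By Hoffman's bound \cite{hoffman}, the distance from a point to the solution set of a feasible linear system is at most a constant, depending only on the coefficient matrix, times the violation at that point. Applied at $0$, it gives a solution with $\|Y\|=O(\|\Lambda\|/\gamma)$. Let $R:A(\ker J)\to\ker J$ be a linear right inverse of $A$, and set
$$\pi=(1-\bar\tau'u)z+Y\Sigma_x^{-1}(x-\E[x])+Rr .$$
Then $J\pi=m$. As in Step 2 of the proof of Theorem \ref{thm:main}, $A\pi=f^*$ and $\E[\pi x']=Y$, which gives \eqref{eq:obedience}. Finally, $\|\pi-z\|=O(\|\Lambda\|\|u\|/\gamma+\|r\|)$. This is at most $\gamma$ if $c_0$ is small enough, and then $\pi\ge0$.

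\subsection*{Proof of Theorem \ref{thm:sharp}}
\emph{The subnetwork.} We claim that some node $t$ with at least two incoming links reaches, or equals, some node $s$ with at least two outgoing links. Suppose not. Since $|\mc P|\ge2$, every path $i$ has a first node with at least two incoming links. The link of $i$ entering that node has a unique continuation backward and forward, so it lies on no other path. Then $A$ is injective, a contradiction.

Move $t$ backward and $s$ forward until no proper ancestor of $t$ has two incoming links and no proper descendant of $s$ has two outgoing links. Let $e_0,e_1$ enter $t$, let $g_0,g_1$ leave $s$, and fix a path from $t$ to $s$. For $\alpha,\beta\in\{0,1\}$, exactly one path $i_{\alpha\beta}\in\mc P$ contains $e_\alpha$, the fixed segment, and $g_\beta$. The union of these four paths contains no other $o$-$d$ path. For $y\in[0,1]^2$, let $F(y)$ be the unit flow on this union with value $y_1$ on $e_1$ and $y_2$ on $g_1$. It is affine in $y$. Give slope $2$ to $e_1,g_1$, slope $3$ to $e_0,g_0$, and a small slope $\gamma>0$ to all other links.

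\emph{From flows to priors.} By acyclicity there are node values $\psi$ with $\lambda_l=\psi_{\xi(l)}-\psi_{\sigma(l)}\ge2a_l$ for all links $l$. Note that $Z'\lambda=0$. For any random $f\in\mc F$, the prior $b=\lambda-2Df\ge0$ has $f^*=f$ and $\tau^*=\lambda-Df$. So a policy with $A\pi=f$ is obedient if and only if
\begin{equation}\label{eq:longest}
\E[\pi_i(A_i-A_j)'Df]\ge0\qquad\forall i\ne j .
\end{equation}

\emph{Two laws.} Under the first law, $y$ equals $(1,1)$, $(1/2,0)$ and $(0,1/2)$ with probabilities $1/9$, $4/9$ and $4/9$. The second law is the product of the marginals of the first. Both have $\E[y_h]=1/3$, $\E[y_h^2]=2/9$ and $\E[y_1y_2]=1/9$. Let $f=F(y)$.

Under the first law, every policy with $A\pi=f$ recommends $i_{10}$ only at $y=(1/2,0)$, and there to half of the users. For $i=i_{10}$ and $j=i_{00}$, the left-hand side of \eqref{eq:longest} is $-1/9+O(\gamma)<0$.

Under the second law, recommend $i_{\alpha\beta}$, where $\alpha$ and $\beta$ are drawn independently with means $y_1$ and $y_2$. Given the recommendation, the mean of $y_1$ is $2/3$ if $\alpha=1$ and $1/6$ if $\alpha=0$. The weights $2y_1$ of $e_1$ and $3(1-y_1)$ of $e_0$ in $Df$ are equal at $y_1=3/5$. So $e_\alpha$ has strictly larger conditional weight than $e_{1-\alpha}$, and likewise for $g_\beta$. A path contains at most one of $e_0,e_1$ and at most one of $g_0,g_1$. Hence, for small $\gamma$, \eqref{eq:longest} is strict for $i=i_{\alpha\beta}$ and every $j$ that misses $e_\alpha$ or $g_\beta$. Any other $j\ne i$ differs from $i$ only between $t$ and $s$. There $f$ is $1$ on the links of $i$ and $0$ on the others, so \eqref{eq:longest} is strict again. Fix such a $\gamma$.

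\emph{Full support.} We modify both laws in the same two steps. First, with probability $\varepsilon\in(0,1)$, replace $f$ by $A_i$, with $i$ uniform on $\mc P$. Under the second law, recommend $i$ in that state. Since $(A_i-A_j)'DA_i>0$ for $j\ne i$, all inequalities \eqref{eq:longest} are now strict. Second, replace $f$ by $(1-\hat\varepsilon)f+\hat\varepsilon A\1/|\mc P|$, and mix the policy with the uniform one in the same proportion. For $\hat\varepsilon>0$ small enough given $\varepsilon$, the inequalities remain strict. So $PoA=1$ under the second law.

Under the first law, the three original states have unique path decompositions. By compactness, all decompositions of the perturbed states converge to these as $\hat\varepsilon\to0$. The violated inequality thus stays violated, for every policy with $A\pi=f$, when $\varepsilon$ and $\hat\varepsilon$ are small. By Lemma \ref{lem:attain}, $PoA>1$.

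The two priors still have equal first and second moments, and $f>0$ in every state. The support of $f$ affinely spans $\mc F$, so $Z'\Sigma Z=4Z'D\Cov(f)DZ$ is non-singular.

\subsection*{Proof of Lemma \ref{lem:K4}}
Fix a topological order $\prec$ of the nodes. Contracting the four sets in (c) gives (a).

\emph{(a) implies (b).} Since $K_4$ has maximum degree three, a graph with a $K_4$ minor contains a subdivision of $K_4$ \cite[Section 1.7]{diestel}. Let its branch nodes be $n_1\prec n_2\prec n_3\prec n_4$. The cycle that visits $n_1,n_3,n_2,n_4$ in this order has at least four links between $\{n:n\preceq n_2\}$ and its complement. A directed path has at most one such link, so a cycle with one source has at most two.

\emph{(b) implies (c).} Let $s$ be a source of the cycle other than its least node. Follow the cycle from $s$ in each direction up to the first node $\prec s$. This gives two undirected paths, which we call \emph{arms}. Their interiors are non-empty, disjoint, and consist of nodes $\succ s$. The last link of an arm is directed from a node $\prec s$ to a node $\succ s$, so some $o$-$d$ path avoids $s$. Hence there is a least node $t\succ s$ that is reachable from $s$ and is also reachable from $o$ avoiding $s$.

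Let $\mc N_2$ consist of $s$ and the nodes $\prec t$ reachable from $s$. Let $\mc N_1$ consist of the other nodes $\prec t$, and let $\mc N_3=\{t\}$ and $\mc N_4=\{n:n\succ t\}$. No link goes from $\mc N_l$ to $\mc N_h$ with $h<l$. By minimality of $t$, every path from $o$ to $\mc N_2$ passes through $s$. So the links from $\mc N_1$ to $\mc N_2$ are exactly the links entering $s$, and there is at least one. The two paths that define $t$ enter it from $\mc N_2$ and from $\mc N_1$, respectively.

One of the arms avoids $t$. It starts in $\mc N_2$, ends in $\mc N_1$, and contains no link entering $s$, hence no link between $\mc N_1$ and $\mc N_2$. It therefore contains a link between $\mc N_2$ and $\mc N_4$ and a link between $\mc N_1$ and $\mc N_4$. In particular $\mc N_4$ is non-empty, so it contains $d$, and $t$ has a link to $\mc N_4$. Finally, the sets $\mc N_1$, $\mc N_2$ and $\mc N_4$ are connected by directed paths from $o$, from $s$, and to $d$, respectively.

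\subsection*{Proof of Theorem \ref{thm:indep}(ii)}
Take the partition of Lemma \ref{lem:K4}(c), a link $e$ from $\mc N_1$ to $\mc N_3$, and a link $g$ from $\mc N_2$ to $\mc N_4$. Both leave $\mc N_1\cup\mc N_2$, which no link enters, so no path contains both. We first find slopes with $f^0>0$ and $M_{ge}>0$.

Assign levels $0$, $1$ and $2$ to the connected sets $\mc N_1$, $\mc N_2\cup\mc N_3$ and $\mc N_4$. Let $\psi_n$ be the level of $n$ plus $\varepsilon$ times its rank in a topological order. Choose $f\in\mc F$ with $f>0$, and set $a_l=(\psi_{\xi(l)}-\psi_{\sigma(l)})/f_l>0$. Then $Z'Df=0$, so $f^0=f$.

The vector $c^\varepsilon=M\delta^{(e)}$ minimizes $Q_\varepsilon(c)=c'Dc-2c_e$ over circulations. As $\varepsilon\downarrow0$, the slopes within a level decrease to zero, and the others decrease to positive limits $a_l^0$. The limit $Q_0$ depends only on the entries of $c$ on links between levels, and is a strictly convex quadratic in them. If $c^0$ minimizes $Q_0$, then
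$$Q_0(c^\varepsilon)\le Q_\varepsilon(c^\varepsilon)\le Q_\varepsilon(c^0)\to Q_0(c^0).$$
So $c^\varepsilon\to c^0$ on the links between levels.

The levels are connected, so these entries range over all circulations of the network obtained by contracting each level. That network is a triangle whose sides are non-empty bundles of parallel links, with $e$ on the first side and $g$ on the second. A circulation has total flows $I$, $I$ and $-I$ on the three sides. Let $R_h=(\sum_l1/a_l^0)^{-1}$, the sum being over side $h$. For given $I$, the minimum of $Q_0$ is
$$R_1(I-1/a_e^0)^2-1/a_e^0+(R_2+R_3)I^2,$$
and it is attained with $c_g=R_2I/a_g^0$. The minimizing $I$ is positive, so $c_g^0>0$. Hence $M_{ge}=c_g^\varepsilon>0$ for some small $\varepsilon$, which we fix.

Let $b=Df^0+\gamma\zeta\delta^{(e)}$, where $\zeta$ is a uniform sign. This prior is balanced and has independent entries. For small $\gamma>0$ we have $b\ge0$, and \eqref{eq:affine} gives
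$$f^*=f^0-\gamma\zeta M\delta^{(e)}/2>0,\qquad Z'\tau^*=\gamma\zeta Z'\delta^{(e)}/2 .$$
Suppose that $\pi$ is obedient and $A\pi=f^*$. A path $i$ through $g$ avoids $e$. Comparing it in \eqref{eq:obedience} with a path through $e$ gives $\E[\pi_i\zeta]\ge0$. Summing over all paths through $g$ yields
$$0\le\E[f_g^*\zeta]=-\gamma M_{ge}/2<0,$$
a contradiction. By Lemma \ref{lem:attain}, $PoA>1$.

\end{document}
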